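# Nonparametric Discrimination: A Moment Proof of the Fix–Hodges Consistency Theorem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An observation $Z$ has come from one of two populations, with distributions $F$ and $G$ and densities $f$ and $g$, and must be assigned to one of them. When the densities are known, the likelihood ratio procedure $L(c)$ assigns $Z$ to $F$ if $f(Z)>cg(Z)$, where $c>0$ is given. When they are unknown, one must rely on samples
$$X_1,\dots,X_m \ \text{ from } F,\qquad Y_1,\dots,Y_n \ \text{ from } G .$$

Fix and Hodges [1] proposed pooling the samples and counting the $X$'s and $Y$'s among the $k$ points nearest to $Z$. Replacing each point by a suitable measure of its distance from $Z$, they arrived at a problem about nonnegative observations. For such observations put

- $U$ = the $k$th smallest value in the pooled sample,
- $M$ = the number of $X$'s that are $\le U$,
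- $N$ = the number of $Y$'s that are $\le U$.

Their main result, Theorem 4 of [1], assumes that the two densities are positive and continuous at $0$, that $k\to\infty$, $k/m\to0$ and $k/n\to0$, and that $m/n$ stays away from $0$ and $\infty$. It concludes that
$$\frac{M}{mU}\to f(0),\qquad \frac{N}{nU}\to g(0)\qquad\text{in probability.}$$
This paper gives a simpler proof. Under the same conditions on $k,m,n$, the proof yields convergence in mean square and allows one of $f(0)$, $g(0)$ to vanish.

The difficulty is that $M$ and $U$ are dependent, and that the pooled observations are not identically distributed. The earlier arguments known to me are of two kinds.

(i) *Comparison with nonrandom neighborhoods.* The proof in [1] places two nonrandom radii on either side of the anticipated value of $U$ and shows that the four binomial counts at these radii are concentrated. It then traps $U$ between the radii, traps $M$ between the counts, and lets the relative gap shrink. Moore and Yackel [2] give a general transfer from nonrandom to nearest neighbor bandwidths for one sample.

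(ii) *Use of identical distribution.* For one sample the count is constant and $F(U)$ has a beta distribution, which is the basis of the proof of Loftsgaarden and Quesenberry [3]. For independent, identically distributed labelled points, the labels are conditionally independent given the positions, as used by Stone [4] and Devroye [5]. Neither fact holds in general for two samples of prescribed sizes.

The present proof does not locate $U$ or $M$, and does not use their distributions. It computes moments of the ratio from one exact identity and expands a square.

The identity, Lemma 2 below, is not new. It is the conditioning argument of Duffield, Lund and Thorup [6] for priority sampling, given for general distributions by Ting [7]. The device of summing it over all observations to bound an inverse moment of the threshold appears in Daliri, Freire, Musco, Santos and Zhang [8, Claim 4]. Their Corollary 6 uses the same conditioning to find the mean and variance of $1/U$ for a single uniform sample. My contribution is the application to the Fix–Hodges theorem, which I have not found elsewhere.

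Section 2 fixes the definitions, and Section 3 reduces discrimination to estimation. Section 4 contains the whole proof of the main theorem, including the identity, and does not depend on Section 3. Section 5 returns to the nearest neighbor procedure.

## 2. Notions of consistency

Throughout, $Z$, the $X$'s and the $Y$'s are mutually independent. Limits in the sample sizes are taken as in [1]: $m,n\to\infty$, and $k=k(m,n)$ is a positive integer, with
$$k\to\infty,\qquad \frac km\to0,\qquad \frac kn\to0,\qquad \frac mn \text{ and } \frac nm \text{ bounded}. \tag{1}$$
We may therefore suppose that $3\le k\le\min(m,n)$.

**Definition 1.** An estimate $T_{m,n}$ of a number $\theta$ is *consistent* if $T_{m,n}\to\theta$ in probability. It is *consistent in mean square* if $E(T_{m,n}-\theta)^2\to0$.

The second property implies the first, by Chebyshev's inequality.

**Definition 2.** A sequence of procedures is *consistent with $L(c)$* for the pair $F,G$ if the probability that it and $L(c)$ classify $Z$ differently tends to $0$, both when $Z$ comes from $F$ and when it comes from $G$.

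In statements about $L(c)$ we keep the assumption of [1] that $f(z)\ne cg(z)$ for $(F+G)$-almost every $z$.

## 3. Reduction of discrimination to estimation

The following is a form of Theorem 2 of [1], whose proof is omitted there.

**Theorem 1.** *Let a procedure assign $z$ to $F$ exactly when $D_{m,n}(z)>0$, where $D_{m,n}$ is a measurable function of $z$ and the samples. Suppose that for $(F+G)$-almost every $z$ there is a number $\lambda(z)>0$ such that $D_{m,n}(z)$ is a consistent estimate of $\lambda(z)\,(f(z)-cg(z))$. Then the procedure is consistent with $L(c)$.*

**Proof.** For almost every $z$ the limit is nonzero and has the sign of $f(z)-cg(z)$. Hence the probability of disagreement, given $Z=z$, tends to $0$. Integrate with respect to $F$ or $G$ and use bounded convergence. ∎

## 4. Pooled estimates for the densities and their consistency

The idea is that observations lying below $U$ may be deleted without moving $U$, provided $k$ is reduced by the number deleted. The order statistic computed after deletion is independent of the deleted observations.

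**Lemma 2.** *Let $W_1,\dots,W_s$ be independent positive random variables with continuous distribution functions $F_1,\dots,F_s$, and let $U$ be the $k$th smallest. Fix a set $S$ of $j<k$ indices, and let $V$ be the $(k-j)$th smallest of the $W_i$ with $i\notin S$. Then $V\le U$ almost surely, and*
$$E\,\frac{\mathbf 1\{W_i<U\text{ for all } i\in S\}}{U^{j}}\;=\;E\prod_{i\in S}\frac{F_i(V)}{V}. \tag{2}$$

**Proof.** Ties have probability zero. Of the $k$ observations that are $\le U$, at least $k-j$ have indices outside $S$, so $V\le U$. If $W_i<U$ for all $i\in S$, then exactly $k-j$ do, and $U$ is the largest of them, so $V=U$. Thus the events $\{W_i<U\text{ for all } i\in S\}$ and $\{W_i<V\text{ for all } i\in S\}$ coincide, and on them $U=V$. We may therefore replace $U$ by $V$ on the left of (2). Since $V$ is independent of $(W_i)_{i\in S}$, conditioning on $V$ gives the right side. ∎

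**Theorem 3.** *Let the $X$'s and $Y$'s be nonnegative, with continuous distribution functions $F$ and $G$. Suppose that*
$$F(t)/t\to a,\qquad G(t)/t\to b\qquad (t\downarrow0),$$
*where $a$ and $b$ are finite and not both zero. Then, under (1), $M/(mU)$ and $N/(nU)$ are consistent in mean square for $a$ and $b$ respectively.*

For densities positive and continuous at $0$, the hypotheses hold with $a=f(0)$ and $b=g(0)$. So this statement contains Theorem 4 of [1].

**Proof.** The ratios $F(t)/t$ and $G(t)/t$ have finite limits at $0$ and are at most $1/t$, so they are bounded on $(0,\infty)$ by some $B$.

Also $U\to0$ in probability. Indeed, if $a>0$ then $F(t)>0$ for each fixed $t>0$, while $U>t$ requires the proportion of $X$'s in $[0,t]$ to be below $k/m\to0$. So $P(U>t)\to0$ by the weak law of large numbers. If $a=0$, use the $Y$'s.

Apply Lemma 2 to the pooled sample. The right side of (2) is always at most $B^j$. When $S$ indexes $j$ of the $X$'s, with $j=1$ or $2$, it equals $E[(F(V)/V)^j]$. This has the same value for every such $S$, and it tends to $a^j$ by bounded convergence, since $0<V\le U$.

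Exactly $k-1$ observations lie strictly below $U$. Let $K$ of them be $X$'s. Sum (2) over single $X$'s, over ordered pairs of distinct $X$'s, and over all ordered pairs of distinct observations. After division by $m$ or $m^2$, the three sums give
$$E\,\frac{K}{mU}\to a,\qquad E\,\frac{K(K-1)}{(mU)^2}\to a^2,\qquad E\,\frac{(k-1)(k-2)}{(mU)^2}\le B^2\Big(1+\frac nm\Big)^2 .$$
By (1), the last relation implies $E[k/(mU)^2]\to0$.

Since $K\le M\le K+1\le k$, we have $M^2\le (K+1)^2\le K(K-1)+3k$. Therefore
$$E\Big(\frac{M}{mU}-a\Big)^2\;\le\; E\,\frac{K(K-1)+3k}{(mU)^2}-2a\,E\,\frac{K}{mU}+a^2\;\longrightarrow\; a^2-2a^2+a^2=0 .$$
Interchanging the samples gives the assertion for $N/(nU)$. ∎

**Remarks.** (1) The proof uses only conditioning, bounded convergence, and the weak law for one fixed interval. The auxiliary radii, the four concentration estimates on shrinking intervals, the two trapping steps and the second passage to the limit in method (i) are all absent.

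(2) The case in which one density vanishes at $0$ is left in [1] to a separate argument, which is not given. Here the same computation covers it, because we never divide by $a$ or $b$.

(3) Method (i) discards an event of small probability on which $1/U$ may be large, so it does not by itself give convergence in mean square. The proof above discards no such event.

## 5. The nearest neighbor procedure and its consistency

Return to a general sample space, and let $\rho(x,z)\ge0$ be a measurable function expressing the distance of $x$ from $z$. Given $Z=z$, form $U,M,N$ from the numbers $\rho(X_i,z)$ and $\rho(Y_i,z)$. The procedure of Fix and Hodges assigns $z$ to $F$ exactly when
$$\frac Mm>c\,\frac Nn .$$

Write $F_z$ and $G_z$ for the distribution functions of $\rho(X_1,z)$ and $\rho(Y_1,z)$. The reduction to one dimension in [1] presupposes that $\rho$ preserves the likelihood ratio at $z$. Condition (3) makes this explicit.

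**Theorem 4.** *Assume (1), and that $f\ne cg$ almost everywhere with respect to $F+G$. Suppose that for $(F+G)$-almost every $z$ the functions $F_z,G_z$ are continuous and, for some $0<\lambda(z)<\infty$,*
$$F_z(t)/t\to\lambda(z)f(z),\qquad G_z(t)/t\to\lambda(z)g(z)\qquad(t\downarrow0). \tag{3}$$
*Then the procedure is consistent with $L(c)$. If $f,g$ are Lebesgue densities on $\mathbb R^p$ and neighbors are chosen by Euclidean distance, the conclusion holds without the assumption on $F_z,G_z$.*

**Proof.** For almost every $z$ the limits in (3) are not both zero, since $f(z)\ne cg(z)$. By Theorem 3,
$$D_{m,n}(z)=\frac{M}{mU}-c\,\frac{N}{nU}$$
is a consistent estimate of $\lambda(z)(f(z)-cg(z))$. Theorem 1 now applies.

In the Euclidean case, take $\rho(x,z)$ to be the volume of the ball with center $z$ and radius $|x-z|$. This leaves the neighbors unchanged. Spheres have measure zero, so $F_z$ and $G_z$ are continuous. The ratios in (3) are the averages of $f$ and $g$ over the ball of volume $t$ about $z$. Hence (3) holds with $\lambda=1$ wherever $f$ and $g$ are continuous.

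For arbitrary densities, use Lebesgue's differentiation theorem: if $h$ is integrable on $\mathbb R^p$, then for Lebesgue-almost every $z$ its average over a ball centered at $z$ tends to $h(z)$ as the radius tends to $0$. (This way of dispensing with continuity is standard; see [5].) The exceptional sets for $f$ and $g$ are also $(F+G)$-null, so (3) holds as required. ∎
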